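# Corrector-predictor methods with simultaneous backsolves for monotone linear complementarity problems in a wide neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized corrector-predictor algorithm is given for monotone linear complementarity problems of dimension $n$ with a starting point in the $\mathcal N_\infty^-$ neighborhood of the central path. Its backsolves are grouped in rounds. A round has at most $m$ right-hand sides, all fixed before it starts. If $\log 2n\le m\le n$, then, in exact arithmetic, the algorithm stays in the neighborhood and reduces the duality gap by the factor $e^{-L}$ in $O(\sqrt{(n\log n)/m}\,L)$ expected rounds. One variant uses $O(1)$ rounds and $O(mn)$ other operations per factorization, on average. Another uses only $O(L)$ factorizations, with $O(n^3)$ expected other operations for each. Convergence is superlinear, also for degenerate problems. We also show that any randomized method that accesses the problem only through the Newton system at the starting point needs $\Omega(\sqrt{n/m})$ rounds to reduce the gap by a constant factor.

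**Key words.** linear complementarity problem, interior point algorithm, wide neighborhood, multiple right-hand sides, randomization, superlinear convergence

## 1. Introduction

An iteration of an interior point method factors a Newton matrix and then performs backsolves with the factors. For monotone linear complementarity problems (LCP), $O(\sqrt nL)$ iterations reduce the duality gap by the factor $e^{-L}$ [11]. This bound was first obtained in small neighborhoods of the central path. Potra [16] attained it in the wide neighborhood $\mathcal N_\infty^-$ with a corrector-predictor method of order $m=\Omega(\log n)$, which converges superlinearly even on degenerate problems. His method may use $m=n^\omega$ backsolves per iteration, $0<\omega<1$, but his bound does not improve once $m$ exceeds $\log n$.

Later work kept the factor $\sqrt n$. Ai and Zhang [1] obtained it with first order directions, and extensions to sufficient problems appear in [13, 17]. Ma, Végh and Vladu [14] recently improved the dependence on the handicap, but their bound for monotone problems is still $O(\sqrt nL)$. For linear programming (LP), Lee and Sidford [12] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. The closest result to ours is that of Jiang, Kyng and Zöcklein [9]. They solve an LP with $O(\log(n/\varepsilon))$ long steps, each based on an explicit inverse, which amounts to $n$ backsolves.

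The backsolves of a higher order method are sequential, because each right-hand side depends on the previous solutions. The same is true of multiple centrality correctors [6]. Right-hand sides that are known in advance can instead be processed in parallel, or in one pass over the factors. We call a group of at most $m$ such backsolves, with one Newton matrix or its transpose, a *round*. The bounds above give $O(\sqrt nL)$ rounds for $m=1$ and, for LP, $O(\log(n/\varepsilon))$ rounds for $m=n$.

In this paper we show that, for every monotone LCP with a starting point in $\mathcal N_\infty^-$ and every $m$ between $\log 2n$ and $n$,
$$O\Big(\sqrt{\tfrac{n\log n}{m}}\;L\Big)$$
expected rounds suffice. For $m=\Theta(\log n)$ this is the bound of [16]. For $m=n^\omega$ it is smaller by the factor $n^{\omega/2}/\sqrt{\log n}$. We know of no earlier method for general monotone LCP, or for general LP, that improves the exponent $1/2$ in the number of rounds with $m=n^\omega$, $\omega<1$. The number of factorizations can be lowered to $O(L)$ at the same time, at the price of $O(n^3)$ other operations per factorization. Superlinear convergence is retained.

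We also prove that a constant reduction of the gap from one factorization requires $\Omega(\sqrt{n/m})$ rounds, even with randomization. This matches the upper bound within $O(\sqrt{\log n})$. The lower bound does not cover methods that change the Newton matrix. Our gain is in sequential solves, and we do not reduce the total number of right-hand sides.

The corrector combines several known ideas:

- the smoothing equation of Chen and Harker [3], which is also the starting point of [9];
- randomized exponential weights [7], with the hyperbolic cosine potential used in [4, 12];
- a low rank model built from earlier products, in the spirit of [10];
- target following [8], with a one-sided error measure as in [1].

Random sketches were used in [18] to make short steps cheaper. Here they make steps longer. The main observation is that the variance of the sketch is paid for by a quadratic term that monotonicity supplies, so that all random right-hand sides can be chosen before the step begins.

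Products, quotients, square roots, maxima and inequalities of vectors are componentwise, and a scalar stands for the corresponding multiple of the all-ones vector $e$. We write $v^+=\max\{v,0\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $Y$ is $P_Y$. Arithmetic is exact, and square roots, exponentials and logarithms have unit cost. Throughout, $n\ge2$ and $\lambda=\log 2n$.

## 2. The horizontal linear complementarity problem

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal problem (HLCP) asks for $z=(x,s)$ with
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$
We assume that it is *monotone*: $Qu+Rv=0$ implies $u^Tv\ge0$. This includes LP and convex quadratic programming. The problem is *nondegenerate* if it has a solution with $x+s>0$. Let $\mathcal F^0$ be the set of positive solutions of $Qx+Rs=b$, and let $\mu(z)=x^Ts/n$. For $0<\beta<1$, the wide neighborhood is
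$$\mathcal D(\beta)=\mathcal N_\infty^-(1-\beta)=\{z\in\mathcal F^0:\ xs\ge\beta\mu(z)\}.$$

Fix $z\in\mathcal F^0$ and put
$$\mu=\mu(z),\qquad w=\sqrt{xs/\mu},\qquad d=\sqrt{s/x},\qquad D=\operatorname{diag}(d).$$
Thus $\|w\|^2=n$. The Newton matrix $K=QD^{-1}-RD$ is nonsingular, since $Ky=0$ and monotonicity give $-\|y\|^2\ge0$. For $p\in\mathbb R^n$, let $(u,v)$ solve the Newton system
$$du+v/d=2p,\qquad Qu+Rv=0 .$$
Then $du=p+Cp$ and $v/d=p-Cp$, where $C=-I-2K^{-1}RD$. Moreover $\|p\|^2-\|Cp\|^2=u^Tv\ge0$, so $\|C\|\le1$.

A *backsolve* means a product with $C$ or $C^T$. It costs one solve with the factors of $K$ and one product with $R$ or $R^T$.

The point $z[p]=z+\sqrt\mu\,(u,v)$ satisfies the linear equations of the HLCP, and
$$d\,x[p]=\sqrt\mu\,(w+p+Cp),\qquad s[p]/d=\sqrt\mu\,(w+p-Cp).\tag{1}$$
Its scaled gap
$$\gamma(p):=x[p]^Ts[p]/\mu=\|w+p\|^2-\|Cp\|^2$$
is a convex function of $p$, and $\gamma(p)\ge\|w\|^2+2w^Tp$.

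Let $t>0$ be a target for $w$, and let $\ell>0$ satisfy $\|t-w\|\le\ell$. Define
$$\pi(q)=\sqrt{t^2+q^2}-w,\qquad r(q)=C\pi(q)-q .$$
If $r(q)=0$, then $z[\pi(q)]$ is positive and has complementarity products $\mu t^2$. We call a pair $(p,q)$ *admissible* if $p\ge\pi(q)$. The admissible pairs form a convex set.

**Lemma 1.** *For every $q\in\mathbb R^n$, with $r=r(q)$,*
$$2q^Tr+\|r\|^2=\|t\|^2-\gamma(\pi(q))\le\ell^2 .$$

*Proof.* The equality follows from $\gamma(\pi(q))=\|t\|^2+\|q\|^2-\|q+r\|^2$. Since $\pi(q)\ge t-w$ and $w>0$,
$$\gamma(\pi(q))\ge\|w\|^2+2w^T(t-w)=\|t\|^2-\|t-w\|^2 .\qquad∎$$

## 3. A randomized corrector-predictor algorithm

The algorithm has two integer parameters $m$ and $T$, with
$$\lambda\le m\le n,\qquad 1\le T\le T_*:=\big\lceil\sqrt{n\lambda/m}\,\big\rceil .$$
The parameter $T$ governs the number of rounds per factorization. We put
$$\Gamma=T\sqrt{m/\lambda}\le2\sqrt n,\qquad J=\lceil T^2/\lambda\rceil,\qquad \eta=\frac1\ell\sqrt{\frac\lambda m},\qquad \Psi(c)=\log\Big(\frac1n\sum_{i=1}^n\cosh c_i\Big).$$

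The first procedure looks for an admissible pair whose residual is small in the maximum norm, and very small on a given subspace.

**Procedure 1**

INPUT: an orthonormal basis of a subspace $Y$, and its image under $C^T$.

1. Draw $g_1,\dots,g_m$ independently and uniformly from $\{-1,1\}^n$. Compute $C^Tg_1,\dots,C^Tg_m$ in one round.
2. Set $c_1=0$ and $y=0$. For $j=1,\dots,m$:
   - set $a_j=\nabla\Psi(c_j)/(8\eta)$;
   - repeat $J$ times: $q\leftarrow a_j+y$, then $y\leftarrow y+\frac12P_Yr(q)$;
   - with $r_j$ the mean of these $J$ vectors $r(q)$, set $c_{j+1}=c_j+\eta\,(g_j^Tr_j)\,g_j$.
3. Let $\bar q$ and $\bar p$ be the means of $q$ and $\pi(q)$ over all $mJ$ inner steps. Compute $\bar r=C\bar p-\bar q$ in one round.

OUTPUT: $\bar p,\bar q,\bar r$.

Step 2 needs no backsolve. The vectors $r(q)$ are never formed, and they enter only through products $g^Tr(q)=(C^Tg)^T\pi(q)-g^Tq$ for which $C^Tg$ is known. The output is *accepted* if
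$$\|\bar r\|_\infty\le\frac{64T\ell}\Gamma,\qquad \|\bar r\|\le6\ell,\qquad \|P_Y\bar r\|\le\frac{4\ell}\Gamma,\qquad \gamma(\bar p)\le\|t\|^2+7\ell^2 .\tag{2}$$

The second procedure averages $T$ accepted outputs. It enlarges $Y$ so that their errors cannot accumulate in any coordinate.

**Procedure 2**

INPUT: $z,t,\ell$.

1. Factor $K$. Set $Y_1=\{0\}$ and $E_0=0$.
2. For $k=1,\dots,T$:
   - run Procedure 1 with $Y=Y_k$ until its output $(p^k,q^k,r^k)$ is accepted;
   - set $E_k=E_{k-1}+(I-P_{Y_k})r^k$ and $H_k=\{i:\ |(E_k)_i|\ge6T\ell/\Gamma\}$;
   - if $k<T$, obtain $Y_{k+1}$ by adding to $Y_k$ the vector $r^k$ and the unit vectors with indices in $H_k$, and apply $C^T$ to the new vectors.

OUTPUT: the means $p,q,\xi$ of $p^k,q^k,r^k$. Thus $Cp=q+\xi$.

**The corrector.** Put
$$\sigma=\sqrt\beta,\qquad \delta=\frac{1-\sigma}8,\qquad N=\Big\lceil\frac{4320\sqrt n}{\sigma\delta\,\Gamma}\Big\rceil,\qquad \alpha_i=\frac i{N^2},\qquad \kappa_i=\sigma+\delta\sum_{j\le i}\alpha_j .$$
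We have not optimized the constants. Starting from $z\in\mathcal D(\beta)$, the corrector makes $N$ steps. At step $i$ it computes $w$ at the current point and sets
$$h=(1-\alpha_i)\max\{w,\kappa_{i-1}\}+\frac{\alpha_i}2e,\qquad t=2h-w,\qquad \ell=3\alpha_i\sqrt n .\tag{3}$$
It then obtains $p$ from Procedure 2 and replaces $z$ by $z[p/2]$. The first steps are short because $z$ may lie on the boundary of $\mathcal D(\beta)$.

**The predictor.** We use the directions of [16, 19], of a fixed order $m_p\ge2$. As in those papers, $\epsilon=0$ for nondegenerate problems and $\epsilon=1$ for degenerate ones. The vectors $(u^i,v^i)$, $1\le i\le m_p$, satisfy $Qu^i+Rv^i=0$ and
$$su^1+xv^1=-(1+\epsilon)xs,\qquad su^2+xv^2=\epsilon xs-u^1v^1,\qquad su^i+xv^i=-\sum_{j=1}^{i-1}u^jv^{i-j}\quad(i\ge3).$$
Put $z(\theta)=z+\sum_i\theta^i(u^i,v^i)$ and $\nu=(m_p+1)/(1+\epsilon)$. For a fixed $\varsigma\in(0,\frac12)$ we try only the step length defined by
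$$(1-\theta)^{1+\epsilon}=\big(\mu(z)/\mu(z^0)\big)^{\nu-1-\varsigma},\qquad 0\le\theta<1 .\tag{4}$$

**Algorithm 1**

Given $\beta,m,T,m_p,\varsigma$ and $z^0\in\mathcal D(\beta)$, repeat for $k=0,1,\dots$:

1. Compute the predictor point $z(\theta)$ from $z=z^k$ and (4).
2. If $z(\theta)\in\mathcal D(\beta)$ and $\mu(z(\theta))\le e^{-1/4}\mu(z^k)$, set $z^{k+1}=z(\theta)$.
3. Otherwise let $z^{k+1}$ be the result of the corrector started at $z^k$.

We write $\mu_k=\mu(z^k)$. Since $\theta=0$ for $k=0$, the first move is a corrector.

## 4. Polynomial complexity

We first analyze the two procedures, for any $t>0$ and $\ell>0$ with $\|t-w\|\le\ell$.

**Proposition 1.** *For every $Y$, the pair $(\bar p,\bar q)$ produced by Procedure 1 is admissible, and (2) holds with probability at least $1/2$.*

*Proof.* Admissibility follows from convexity. We use three properties of $\Psi$:
$$\Psi\ge0,\qquad \|c\|_\infty\le\Psi(c)+\lambda,\qquad \Psi(c+f)\le\Psi(c)+\nabla\Psi(c)^Tf+\tfrac12\|f\|^2 .\tag{5}$$
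The last holds because $f^T\nabla^2\Psi(c)f$ is the variance of a random variable with values among the numbers $\pm f_i$.

The vectors $c_j,a_j,r_j$ depend only on $g_1,\dots,g_{j-1}$. Let $\mathbb E_j$ denote expectation given these, and let $n_j=(g_j^Tr_j)g_j-r_j$. The $i$th component of $n_j$ is $g_{ji}\sum_{l\ne i}g_{jl}r_{jl}$. Hence
$$\mathbb E_j\exp(\pm\eta n_{ji})=\prod_{l\ne i}\cosh(\eta r_{jl})\le\exp(\eta^2\|r_j\|^2/2).$$
By Jensen's inequality, for every $c$ determined by $g_1,\dots,g_{j-1}$,
$$\mathbb E_j\Psi(c+\eta n_j)\le\Psi(c)+\tfrac12\eta^2\|r_j\|^2 .\tag{6}$$
Taking $c=c_j+\eta r_j$ and using (5), we get
$$\mathbb E_j\Psi(c_{j+1})\le\Psi(c_j)+8\eta^2a_j^Tr_j+\eta^2\|r_j\|^2 .\tag{7}$$

Let $\langle\cdot\rangle$ denote the mean over all $mJ$ inner steps, and put $A=\langle\|r(q)\|^2\rangle$. By convexity, $\|\bar r\|^2\le\frac1m\sum_j\|r_j\|^2\le A$. We sum (7) over $j$ and use $\eta^2m=\lambda/\ell^2$ to obtain
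$$\mathbb E\,\frac1m\sum_ja_j^Tr_j\ge\frac{\ell^2}{8\lambda}\mathbb E\Psi(c_{m+1})-\frac18\mathbb EA .$$
Since $y\in Y$, an inner step increases $\|y\|^2$ by $y^Tr+\frac14\|P_Yr\|^2$. If $y_*$ is the final value of $y$, then
$$\langle y^Tr\rangle\ge\frac{\|y_*\|^2}{mJ}-\frac A4 .$$
Let $B=\langle2q^Tr+\|r\|^2\rangle$. Lemma 1 gives $B\le\ell^2$. Because $q=a_j+y$, the last two inequalities yield
$$\frac{\ell^2}{4\lambda}\mathbb E\Psi(c_{m+1})+\frac{2\,\mathbb E\|y_*\|^2}{mJ}+\frac14\mathbb EA\le\mathbb EB\le\ell^2 .\tag{8}$$
All three terms on the left are nonnegative. We draw four conclusions.

First, $\mathbb E\|\bar r\|^2\le\mathbb EA\le4\ell^2$.

Second, $P_Y\bar r=2y_*/(mJ)$ and $mJ\ge\Gamma^2$. Hence $\mathbb E\|P_Y\bar r\|^2\le2\ell^2/\Gamma^2$.

Third, let $c'=\eta\sum_jn_j$, so that $\eta m\bar r=c_{m+1}-c'$. By (8), $\mathbb E\Psi(c_{m+1})\le4\lambda$. By (6), $\mathbb E\Psi(c')\le\frac12\eta^2m\,\mathbb EA\le2\lambda$. Therefore (5) gives
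$$\mathbb E\|\bar r\|_\infty\le\frac{5\lambda+3\lambda}{\eta m}=\frac{8T\ell}\Gamma .$$

Fourth, Lemma 1 and the convexity of $\gamma$ give $\gamma(\bar p)\le\|t\|^2-B$. The variable $\ell^2-B$ is nonnegative, and its expectation is at most $\ell^2$ by (8).

By Markov's inequality, each condition in (2) fails with probability at most $1/8$. ∎

**Proposition 2.** *Procedure 2 terminates with probability one. Its output $(p,q)$ is admissible, and*
$$\|\xi\|_\infty\le80\,\ell/\Gamma,\qquad \|\xi\|\le6\ell,\qquad \gamma(p)\le\|t\|^2+7\ell^2 .\tag{9}$$
*It uses one factorization and at most $6T$ expected rounds. The expected number of other operations is $O(n^3)$, and it is $O(mn)$ if $T=1$.*

*Proof.* By Proposition 1, Procedure 1 is called at most $2T$ times in expectation. Admissibility and the last two bounds in (9) follow from (2) by convexity.

The vector $r_\perp^k=(I-P_{Y_k})r^k$ is orthogonal to $Y_k$ and, for $k<T$, lies in $Y_{k+1}$. These vectors are thus mutually orthogonal, and $\|E_T\|^2\le36T\ell^2$. If $i\in H_k$, then all later vectors $r_\perp^{k'}$ vanish in position $i$. Hence the sets $H_k$ increase, and
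$$|H_T|\le\frac{36T\ell^2}{(6T\ell/\Gamma)^2}=\frac{\Gamma^2}T\le Tm .$$
A component of $E_k$ changes only while its modulus is below $6T\ell/\Gamma$. By (2), it changes by at most $(64T+4)\ell/\Gamma$ at a time. So $\|E_T\|_\infty\le74T\ell/\Gamma$. Since $T\xi=E_T+\sum_kP_{Y_k}r^k$, we obtain $\|\xi\|_\infty\le78\ell/\Gamma$.

The calls of Procedure 1 take at most $4T$ expected rounds. The $k$th enlargement of $Y$ takes at most $1+|H_k\setminus H_{k-1}|/m$ rounds, where $H_0=\emptyset$. These add up to at most $2T$.

A call of Procedure 1 has $mJ\le\Gamma^2+m=O(n)$ inner steps, each costing $O(n(1+\dim Y))$ operations. Since $m\ge\lambda$,
$$\dim Y\le T+\Gamma^2/T\le2\Gamma^2/T\le8n/T .$$
The expected total is therefore $O(n^3)$. This also covers the Gram–Schmidt updates of the basis and of its image under $C^T$. If $T=1$, then $J=1$ and $Y=\{0\}$, so a call costs $O(mn)$. ∎

Put $\bar\beta=(\sigma+\delta/4)^2$, so that $\bar\beta>\beta$.

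**Theorem 1.** *Let the HLCP be monotone, let $z^0\in\mathcal D(\beta)$, and let $\lambda\le m\le n$ and $1\le T\le T_*$. With probability one Algorithm 1 is well defined, all its iterates and intermediate corrector points lie in $\mathcal D(\beta)$, every corrector ends in $\mathcal D(\bar\beta)$, and*
$$\mu_{k+1}\le e^{-1/4}\mu_k,\qquad k=0,1,\dots$$
*An iteration uses*
$$O\Big(\frac1T\sqrt{\frac{n\log n}m}\Big)\ \text{factorizations}\qquad\text{and}\qquad O\Big(\sqrt{\frac{n\log n}m}\Big)\ \text{expected rounds},$$
*with constants depending only on $\beta$ and $m_p$.*

*Proof.* An accepted predictor has the stated properties by construction, so we consider the corrector. We show by induction that after step $i$ the point is in $\mathcal F^0$ and
$$w\ge\frac{\sigma+\kappa_i}2,\qquad \|(\kappa_i-w)^+\|\le\delta\alpha_i\sqrt n .\tag{10}$$
For $i=0$ this says that $z\in\mathcal D(\beta)$. Assume (10) for $i-1$, and write $\alpha=\alpha_i$ and $\kappa=\kappa_{i-1}$. We have
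$$\alpha\le\frac1N\le\frac\delta{36},\qquad \kappa\le\sigma+\delta=1-7\delta,\qquad \kappa_i-\sigma=\frac{\delta\,i(i+1)}{2N^2}\ge\frac{\delta N^2\alpha^2}2 .$$

**The target.** From (3), $t\ge(1-2\alpha)w>0$ and
$$h-w=(1-\alpha)(\kappa-w)^+-\alpha(w-e/2).$$
Since $\|w-e/2\|^2\le5n/4$ and $\delta\le1/8$, it follows that $\|t-w\|=2\|h-w\|\le\ell$. So Proposition 2 applies. With the definition of $N$, it gives
$$\|\xi\|_\infty\le\frac{\sigma\delta}{18}N\alpha\le\frac{\sigma\delta}{18},\qquad \|\xi\|\le18\alpha\sqrt n .\tag{11}$$

**Positivity.** By (1), the scaled components of $z[p/2]$ are
$$\hat x=\tfrac12(w+p+q)+\tfrac12(w+\xi),\qquad \hat s=\tfrac12(w+p-q)+\tfrac12(w-\xi).$$
By admissibility, $w+p\pm q$ are positive and their product is at least $t^2$. By (11) and $w\ge\sigma$, the vectors $w\pm\xi$ are positive. Hence $z[p/2]\in\mathcal F^0$. Superadditivity of the geometric mean gives
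$$\sqrt{\hat x\hat s}\ge\tfrac12t+\tfrac12\sqrt{w^2-\xi^2}\ge h-\frac{\xi^2}{2\sigma}.\tag{12}$$

**Decrease of the gap.** By convexity and (9),
$$\gamma(p/2)\le\tfrac12\big(\|w\|^2+\|t\|^2+7\ell^2\big)\le\|h\|^2+4\ell^2 .$$
The induction hypothesis gives $\|\max\{w,\kappa\}\|\le(1+\delta\alpha)\sqrt n$, and so $\|h\|\le(1-\alpha/2+\delta\alpha)\sqrt n$. Since $36\alpha\le\delta$, the new normalized gap $\mu'$ satisfies
$$\frac{\mu'}\mu\le\Big(1-\frac\alpha2+\delta\alpha\Big)^2+36\alpha^2\le\varrho^2,\qquad \varrho:=1-\frac\alpha2+2\delta\alpha\in\Big[\frac12,\,1-\frac\alpha4\Big].\tag{13}$$

**Centrality.** We have $h\ge(1-\alpha)\kappa+\alpha/2$ and $\varrho\kappa_i\le\kappa-\alpha\kappa/2+3\delta\alpha$. Thus
$$h-\varrho\kappa_i\ge\alpha\Big(\frac{1-\kappa}2-3\delta\Big)\ge0 .$$
By (12) and (13), the new scaled point satisfies
$$w'\ge\sqrt{\hat x\hat s}/\varrho\ge\kappa_i-\xi^2/\sigma .$$
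From (11),
$$\frac{\|\xi\|_\infty^2}\sigma\le\frac{\delta N^2\alpha^2}4\le\frac{\kappa_i-\sigma}2,\qquad \frac{\|\xi^2\|}\sigma\le\frac{\|\xi\|_\infty\|\xi\|}\sigma\le\delta\alpha\sqrt n .$$
This proves (10) for $i$.

Since $\sum_{i\le N}\alpha_i\ge1/2$, the last point has $w\ge\sigma+\delta/4$. By (13), the corrector multiplies the gap by at most $\prod_i(1-\alpha_i/4)^2\le e^{-1/4}$. An iteration uses at most $N+1$ factorizations and $6TN+m_p$ expected rounds. Finally, $N=O(\sqrt n/\Gamma)$ because $\Gamma\le2\sqrt n$. ∎

Let $L=\log(x^{0T}s^0/\varepsilon)\ge1$. Theorem 1 shows that $\lceil4L\rceil$ iterations suffice to reach $x^Ts\le\varepsilon$. The two extreme values of $T$ give the following results, under the hypotheses of the theorem.

**Corollary 1.** *With $T=1$, a point $z\in\mathcal D(\beta)$ with $x^Ts\le\varepsilon$ is found after $O(\sqrt{(n\log n)/m}\,L)$ factorizations. Each is followed, in expectation, by $O(1)$ rounds and $O(mn)$ other operations.*

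**Corollary 2.** *With $T=T_*$, such a point is found after $O(L)$ factorizations and $O(\sqrt{(n\log n)/m}\,L)$ expected rounds, with $O(n^3)$ expected other operations per factorization.*

In Corollary 1, the other operations cost no more, up to a constant, than reading the results of the backsolves. In both cases, $m=\lceil n^\omega\rceil$ with fixed $0<\omega<1$ gives $O(n^{(1-\omega)/2}\sqrt{\log n}\,L)$ expected rounds.

## 5. Superlinear convergence

We use the following consequence of the work of Stoer, Wechs and Mizuno [19], which is Lemma 2 of [16].

**Lemma 2.** *For $z\in\mathcal D(\beta)$ with $\mu(z)\le\mu_0$, the predictor directions satisfy $u^i,v^i=O(\mu(z)^{i/(1+\epsilon)})$, $1\le i\le m_p$. The constants do not depend on $z$.*

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 1 performs only finitely many correctors, and $\mu_{k+1}=O(\mu_k^{\nu-\varsigma})$. Here $\nu=m_p+1$ for nondegenerate problems and $\nu=(m_p+1)/2$ for degenerate ones.*

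*Proof.* The equations of the predictor and Lemma 2 give a constant $\varpi$ such that, at $z=z^k$,
$$\|x(\theta)s(\theta)-(1-\theta)^{1+\epsilon}xs\|_\infty\le\varpi\mu_k^\nu,\qquad 0\le\theta\le1 .$$
Let $\phi_k$ be the right-hand side of (4), and put $\tau_k=\varpi\mu_k^{\nu-1}/\phi_k=O(\mu_k^\varsigma)$. By Theorem 1, $\sum_k\tau_k<\infty$ and $\phi_k\to0$. Choose $k_0$ such that
$$2\sum_{k\ge k_0}\tau_k<\min\{\beta,\bar\beta-\beta\},\qquad 2\phi_k\le e^{-1/4}\quad(k\ge k_0).$$

Let $k\ge k_0$. Between $0$ and the trial step length, the products $x(\theta)s(\theta)$ are at least $(\beta-\tau_k)\phi_k\mu_k>0$. By continuity, the trial point is positive. With $f(z)=\min_ix_is_i/\mu(z)\le1$, it satisfies
$$\mu(z(\theta))\le2\phi_k\mu_k,\qquad f(z(\theta))\ge\frac{f(z^k)-\tau_k}{1+\tau_k}\ge f(z^k)-2\tau_k .$$
If a corrector occurs at some $k\ge k_0$, then $f(z^{k+1})\ge\bar\beta$. By induction, every later predictor is then accepted. In either case there are only finitely many correctors, and eventually $\mu_{k+1}\le2\phi_k\mu_k=O(\mu_k^{\nu-\varsigma})$. ∎

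These are the orders of the implementable Algorithm 2 of [16]. As with some variants in [19], no recentering is needed in the end, so an iteration eventually costs one factorization and $m_p$ backsolves.

## 6. A lower bound for one factorization

With $T=T_*$, every corrector step reduces the gap by a constant factor, using one factorization and $O(\sqrt{(n\log n)/m})$ expected rounds. We show that this is nearly optimal.

Consider problems for which $z^0=(e,e)$ is feasible. A *$(T,m)$-method* learns about the problem only through $T$ rounds of at most $m$ products with the matrices $C$ and $C^T$ at $z^0$. It may randomize and compute without limit, and it finally outputs a point. In this section $T$ and $m$ are arbitrary positive integers.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\chi<1$ and $T^2m\le c_0\chi^3n$. For every $(T,m)$-method there is a monotone HLCP on which, with probability at least $0.7$, the output is infeasible or has $\mu(z)>(1-\chi)\mu(z^0)$.*

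Conditioning an invariant random matrix on the queries is a standard technique [2], and matrix-vector lower bounds for linear systems appear in [5]. To count rounds, we use a mean value property familiar from random scattering matrices [15], which we prove below.

*Proof.* **The problem.** Every $C$ with $\|C\|\le1$ arises at $z^0$ from the monotone HLCP
$$Q=I-C,\qquad R=-(I+C),\qquad b=(Q+R)e .$$
Let $M=\lceil360Tm/\chi\rceil$ and $n'=n-4M$, which is positive if $c_0$ is small. Group the first $4M$ coordinates in pairs. For $p\in\mathbb R^n$, define:

- $p_\Sigma\in\mathbb R^{2M}$ and $p_\Delta\in\mathbb R^{2M}\cong\mathbb C^M$, the sums and differences over the pairs, divided by $\sqrt2$;
- $p_0$, the sum of the last $n'$ coordinates, divided by $\sqrt{n'}$.

Fix orthonormal $f_1,f_2\in\mathbb C^M$. Let $U$ be a Haar distributed complex isometry of $f_2^\perp$ onto $f_1^\perp$, extended by $Uf_2=0$. Define $Cp$ by
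$$(Cp)_\Delta=Up_\Delta+p_0f_1,\qquad (Cp)_\Sigma=p_\Sigma ,$$
with the last $n'$ coordinates zero. Then
$$\|p\|^2-\|Cp\|^2\ge|f_2^*p_\Delta|^2 .\tag{14}$$
It suffices to prove the claim for a deterministic method and this random $C$.

Each backsolve is answered by one product with $U$ or $U^*$. We split every round into a *direct* round, for $U$, and an *adjoint* round, for $U^*$. If the output is $(x,s)$, we put $p=(x+s)/2-e$ and add a last direct round with the query $p_\Delta$. There are at most $3T$ rounds and $Tm+1$ queries.

**Revealing one query.** Let $\mathcal S\subset f_2^\perp$ be the complex subspace on which $U$ is known, and put
$$X=f_2^\perp\ominus\mathcal S,\qquad X'=f_1^\perp\ominus U\mathcal S .$$
Given the past, $U$ is a Haar isometry of $X$ onto $X'$. Their common dimension $h$ always satisfies $h-2\ge M/2\ge2m$.

We orthonormalize the queries of a round within $X$ or $X'$ and reveal them one at a time. Each reveals unit vectors $a\in X$ and $a'=Ua\in X'$. In a direct round $a$ is given and $a'$ is uniform. In an adjoint round the roles are exchanged.

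Let $G=(I-UP_{\mathcal S})^{-1}$, which initially equals $I$. For $y\perp U\mathcal S$, the identity $Gy=y+UP_{\mathcal S}Gy$ gives $\|Gy\|^2=\|y\|^2+\|P_{\mathcal S}Gy\|^2$. Hence
$$\|P_{\mathcal S^\perp}\,G\,P_{(U\mathcal S)^\perp}\|\le1 .\tag{15}$$
In particular, $\tau=a^*Ga'$ has modulus less than one almost surely. So $G$ remains defined, and it changes by
$$W=\frac{Ga'a^*G}{1-\tau}.$$

Let $v$ be uniform on the unit sphere of $\mathbb C^h$, and let $\tau=\rho v_1$ with $|\rho|\le1$. Averaging over the phase of $v$ gives
$$\mathbb E\frac v{1-\tau}=0,\qquad \mathbb E\frac{vv^*}{|1-\tau|^2}=\mathbb E\frac{vv^*}{1-|\tau|^2}\preceq\mathbb E\frac{vv^*}{1-|v_1|^2}\preceq\frac I{h-2}.$$
For the last inequality, $|v_1|^2$ has the Beta$(1,h-1)$ distribution, so the matrix is diagonal with entries $1/(h-2)$ and $1/(h-1)$.

Consequently, given the past, $\mathbb EW=0$. For matrices $F,F'$ determined by the past,
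$$(h-2)\,\mathbb E\|FWF'\|_F^2\le\begin{cases}\|FGP_{X'}\|_F^2\,\|a^*GF'\|^2&\text{in a direct round},\\[2pt] \|FGa'\|^2\,\|P_XGF'\|_F^2&\text{in an adjoint round}.\end{cases}\tag{16}$$

**A supermartingale.** Let $V=\|GP_{X'}\|_F^2$, which initially equals $M-1$. Its next value is
$$\|(G+W)P_{X'}\|_F^2-\|(G+W)a'\|^2 .$$
We have $(G+W)a'=Ga'/(1-\tau)$, so (15) gives $\|WP_{X'}\|_F\le\|(G+W)a'\|$. Since $\mathbb EW=0$, the process $V$ is a nonnegative supermartingale. We stop the analysis if $V$ exceeds $10M$, which happens with probability at most $0.1$.

**The effect of one round.** Let $\zeta=Gf_1$, which is a martingale. Let $\Pi$ be the projector onto the queries of the current round that are not yet revealed. Its rank is at most $m$.

In a direct round, (15) and (16) show that a query decreases $\|\Pi\zeta\|^2$ in expectation by at least
$$\Big(1-\frac m{h-2}\Big)|a^*\zeta|^2\ge\frac12|a^*\zeta|^2 .$$
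At the start of the round, $\|\Pi\zeta\|\le1$ by (15). So the expected sum of $|a^*\zeta|^2$ over the round is at most $2$.

In an adjoint round, the same argument applies to $\|FG\Pi\|_F^2$ for a fixed $F$. The expected sum of $\|FGa'\|^2$ is at most twice the initial value of $\|FG\Pi\|_F^2$. That value is at most $10M$ for $F=I$, and at most $1$ for $F=f_2^*$ by (15).

Now apply (16) with $F'=f_1$ and these two choices of $F$, using (15) once more. A round of either kind increases $\mathbb E\|\zeta\|^2$ by at most $40$ and $\mathbb E|f_2^*\zeta|^2$ by at most $4/M$. Initially $\zeta=f_1$. By Markov's inequality, with probability at least $0.7$ the analysis is never stopped and, at the end,
$$\|\zeta\|^2\le1210\,T,\qquad |f_2^*\zeta|^2\le120\,T/M\le\chi/3 .\tag{17}$$

**The gap.** Suppose that the output is feasible, so that $s-e=p-Cp$. On each pair, the two components of $s-e$ add up to zero. As $s\ge0$, each has modulus at most one. Hence
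$$v:=(s-e)_\Delta=p_\Delta-Up_\Delta-p_0f_1\qquad\text{satisfies}\qquad\|v\|\le2\sqrt M .$$
Because of the last query, $p_\Delta\in\mathcal S\oplus\mathbb Cf_2$. Since $\zeta=f_1+UP_{\mathcal S}\zeta$, it follows that
$$\zeta^*v=(\zeta^*f_2)(f_2^*p_\Delta)-p_0 .$$
Also, $x\ge0$ gives $2e^Tp\ge-4M+2\sqrt{n'}\,p_0$. Together with (14), these relations yield
$$x^Ts=n+2e^Tp+\|p\|^2-\|Cp\|^2\ge n'+2\sqrt{n'}\,p_0+|f_2^*p_\Delta|^2\ge n'\big(1-|f_2^*\zeta|^2\big)-4\sqrt{nM}\,\|\zeta\| .$$
Under (17),
$$\mu(z)\ge1-\frac{4M}n-\frac\chi3-4\sqrt{\frac{1210\,TM}n}.$$
Since $TM\le361\,T^2m/\chi\le361\,c_0\chi^2n$, this exceeds $1-\chi$ if $c_0$ is small enough. ∎

## 7. Conclusions

For monotone LCP with a starting point in the wide neighborhood, $m$ simultaneous backsolves, $\log2n\le m\le n$, lower the number of sequential solves from $O(\sqrt nL)$ to $O(\sqrt{(n\log n)/m}\,L)$ in expectation. This can be done with $O(mn)$ other operations per factorization, or with $O(L)$ factorizations and $O(n^3)$ other operations for each. The iterates stay in the given neighborhood and converge superlinearly.

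For a constant reduction of the gap from one factorization, the number of rounds is optimal within $O(\sqrt{\log n})$ among randomized methods. We have not determined whether changing the Newton matrix between rounds allows a further polynomial saving.
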